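\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}

\title{A short proof of the risk expansions for multinomial M.L.E. with a prior survey}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheena (2019) expanded to second order the Kullback--Leibler risks of three estimators of a multinomial distribution, which differ in how they use a coarser prior survey. We prove the three expansions together from one binomial identity and the bounded convergence theorem. The identity turns the second-order term into the mean of a bounded convergent sequence, so that neither stochastic Taylor expansions nor estimates of inverse moments are needed. The proof covers second-stage submodels and imposes no relation between the two sample sizes.
\end{abstract}
\noindent
MSC(2010) \textit{Subject Classification}: Primary 62F10; Secondary 62F12

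\section{Introduction}
How much is gained by combining two samples is an old question in statistics (e.g.\ Cochran \cite{Cochran}). Sheena \cite{Sheena19} studied it for two multinomial samples, one classified more coarsely than the other. His expansions of the risk of the maximum likelihood estimator (MLE) show that pooling brings a first-order gain but can carry a second-order cost. Hamura \cite{Hamura} considered the same sampling scheme for Bayes estimators, with the arguments of the divergence reversed.

We recall the setting of \cite{Sheena19}. There are categories $C_{ij}$ $(1\le i\le I,\ 1\le j\le J_i)$ with fixed probabilities $m_{ij}>0$. Put $m\triangleq(m_{ij})$ and
\[
m_{i\cdot}\triangleq\sum_j m_{ij},\qquad
m_f\triangleq(m_{1\cdot},\ldots,m_{I\cdot}),\qquad
p_{ij}\triangleq\frac{m_{ij}}{m_{i\cdot}},\qquad
p_i\triangleq(p_{i1},\ldots,p_{iJ_i}).
\]
The first-stage parameter $m_f$ is unrestricted. The second-stage parameter $p_i$ lies in a model of dimension $s_i$, which is either full (unrestricted, $s_i=J_i-1$) or a submodel.

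The \emph{present survey} is a multinomial sample $(X_{ij})$ of size $n$ from $m$, with group totals $X_{i\cdot}\triangleq\sum_jX_{ij}$. The \emph{prior survey} is an independent multinomial sample $(X_i^*)$ of size $n^*$ from $m_f$. Let $\widehat p_i$ be the MLE of $p_i$ in its model, computed from $X_{i1},\ldots,X_{iJ_i}$. In a full model, $\widehat p_{ij}=X_{ij}/X_{i\cdot}$. All three estimators of \cite{Sheena19} have the form
\begin{equation}\label{est}
\widetilde m_{ij}\triangleq w_i\,\widehat p_{ij},\qquad
w_i\triangleq(1-\lambda)\frac{X_{i\cdot}}{n}+\lambda\frac{X_i^*}{n^*},
\end{equation}
with $\lambda$ as in the following table. In each row, $w=(w_1,\ldots,w_I)$ is the vector of relative frequencies of a sample of size $N$ from $m_f$.
\[
\begin{array}{c|l|c|c}
\widetilde m & \text{first-stage sample} & \lambda & N\\ \hline
\widehat m & \text{present} & 0 & n\\
\widehat m^* & \text{prior} & 1 & n^*\\
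\widehat m^p & \text{pooled} & n^*/(n+n^*) & n+n^*
\end{array}
\]
The loss is the Kullback--Leibler divergence $D[u:v]\triangleq\sum_l u_l\log(u_l/v_l)$, with $0\log0=0$.

Theorems 1--3 of \cite{Sheena19} give the risks for these three rows. Their proofs expand $X_{i\cdot}^{-1}$ and $X_{i\cdot}^{-2}$ in Taylor series and explicitly omit the step from remainders in probability to remainders in expectation. The sequel \cite{Sheena20} treats a known $m_f$ by the same method, using a third-order remainder bound and also expanding $X_{i\cdot}^{-3}$. We know of no other proof of these theorems.

Our proof keeps Sheena's first step, the chain rule, and replaces the subsequent analysis by the standard size-bias identity of the binomial distribution (see Arratia, Goldstein and Kochman \cite{AGK} for size biasing). Shifting a binomial count is a familiar device in the study of its inverse moments; see Stephan \cite{Stephan}, Chao and Strawderman \cite{CS} and Rempa{\l}a \cite{Rempala}. Here we apply the shift to the whole second-stage risk, remainder included.

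Section \ref{subsec:theo} states and proves the expansions, and Section \ref{subsec:ex} gives a numerical check. Two short lemmas are proved in the Appendix.

\section{Main results}
\subsection{Theoretical Result}\label{subsec:theo}
Since $\log(\widetilde m_{ij}/m_{ij})=\log(w_i/m_{i\cdot})+\log(\widehat p_{ij}/p_{ij})$ whenever $\widetilde m_{ij}>0$, we have the chain rule
\begin{equation}\label{chain}
D[\widetilde m:m]=D[w:m_f]+\sum_{i=1}^I w_i\,D[\widehat p_i:p_i].
\end{equation}

As in \cite{Sheena19}, samples with an empty group are discarded. Thus $n\ge I$, and the risk is
\[
ED[\widetilde m:m]\triangleq E\bigl[D[\widetilde m:m]\bigm|G\bigr],\qquad
G\triangleq\{X_{i\cdot}>0\text{ for all }i\}.
\]

Let $r_i(k)$ be the risk $E[D[\widehat p_i:p_i]]$ for a sample of fixed size $k\ge1$ from $p_i$. The theorems of \cite{Sheena19} are stated in terms of the constants $A_{(i)}$ defined by
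\begin{equation}\label{defA}
r_i(k)=\frac{s_i}{2k}+\frac{A_{(i)}}{24k^2}+o(k^{-2}).
\end{equation}
This premise of those theorems is all that we assume about the second-stage models. For full models it is proved in Lemma \ref{lem:full}. (Sheena \cite{Sheena15} gives a formula for $A_{(i)}$ in regular submodels, which we do not need.) Finally, put
\[
M_f\triangleq\sum_i m_{i\cdot}^{-1},\qquad
M\triangleq\sum_{i,j}m_{ij}^{-1},\qquad
p\triangleq\sum_iJ_i-1.
\]

\begin{theo}[Theorems 1--3 of \cite{Sheena19}]\label{main}
For each of the three estimators \eqref{est},
\begin{equation}\label{general}
\begin{aligned}
ED[\widetilde m:m]
&=\frac{I-1}{2N}+\frac1{2n}\sum_{i=1}^I s_i+\frac{M_f-1}{12N^2}\\
&\quad+\frac1{24n^2}\sum_{i=1}^I\frac{A_{(i)}+12\lambda(1-m_{i\cdot})s_i}{m_{i\cdot}}
+o(n^{-2})+o(N^{-2}).
\end{aligned}
\end{equation}
The term $o(n^{-2})$ is uniform in $n^*$, and the term $o(N^{-2})$ depends on the sample sizes only through $N$. If every second-stage model is full, then
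\begin{equation}\label{special}
\begin{aligned}
ED[\widetilde m:m]
&=\frac{I-1}{2N}+\frac{p+1-I}{2n}+\frac{M_f-1}{12N^2}+\frac{M-M_f}{12n^2}\\
&\quad+\frac{\lambda}{2n^2}\Bigl(\sum_{i=1}^I\frac{J_i}{m_{i\cdot}}-M_f-(p+1-I)\Bigr)
+o(n^{-2})+o(N^{-2}).
\end{aligned}
\end{equation}
\end{theo}

\begin{proof}
Extend the loss to the discarded samples by setting $\widehat p_i=p_i$ when $X_{i\cdot}=0$, and put $r_i(0)=0$. The loss always lies between $0$ and $K\triangleq\max_{i,j}\log(1/m_{ij})$. Hence dropping the condition $G$ changes its mean by at most
\[
K\,P(G^c)\le K\sum_i(1-m_{i\cdot})^n=o(n^{-2}),
\]
and we may work with unconditional expectations.

Given the group totals and the prior survey, the counts in group $i$ form a multinomial sample of size $X_{i\cdot}$ from $p_i$, so $D[\widehat p_i:p_i]$ has conditional mean $r_i(X_{i\cdot})$. Moreover, $X_i^*/n^*$ has mean $m_{i\cdot}$ and is independent of $X_{i\cdot}$. Therefore
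\[
E\bigl[w_iD[\widehat p_i:p_i]\bigr]
=(1-\lambda)\,E\Bigl[\frac{X_{i\cdot}}n\,r_i(X_{i\cdot})\Bigr]
+\lambda\,E\bigl[m_{i\cdot}\,r_i(X_{i\cdot})\bigr].
\]
By Lemma \ref{lem:shift} with $f=r_i$, $q=m_{i\cdot}$, $a=s_i/2$ and $b=A_{(i)}/24$, this equals
\[
\frac{s_i}{2n}+\frac{A_{(i)}+12\lambda(1-m_{i\cdot})s_i}{24\,m_{i\cdot}\,n^2}+o(n^{-2}).
\]
The remainder is uniform in $n^*$, being a convex combination of two remainders that do not involve $n^*$. For the first stage, Lemma \ref{lem:full} gives
\[
E\bigl[D[w:m_f]\bigr]=\frac{I-1}{2N}+\frac{M_f-1}{12N^2}+o(N^{-2}).
\]
Adding these terms according to \eqref{chain} proves \eqref{general}.

For full second-stage models, Lemma \ref{lem:full} gives \eqref{defA} with $s_i=J_i-1$ and $A_{(i)}=2\sum_jp_{ij}^{-1}-2$. Then $\sum_is_i=p+1-I$ and $\sum_iA_{(i)}/m_{i\cdot}=2(M-M_f)$, and \eqref{general} becomes \eqref{special}.
\end{proof}

We add two observations.
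\begin{itemize}
\item The proof does not use the fact that $\widehat p_i$ maximizes a likelihood. Formula \eqref{general} holds for any probability vectors $\widehat p_i$ that are computed from the counts in their own groups and satisfy \eqref{defA}.
\item If $m_f$ is known and $w=m_f$, the same proof gives \eqref{general} with $\lambda=1$ and without the terms in $N$. This is Theorem 3 of \cite{Sheena20}.
\end{itemize}

\subsection{Example}\label{subsec:ex}
As a check on the coefficients, take Example 1 of \cite{Sheena19}, where $I=2$, $J_1=J_2=100$, $m_{ij}=1/200$ and both second-stage models are full. Then $M_f=4$ and $M=40000$, and \eqref{special} without its remainders reads
\[
\frac1{2N}+\frac{99}{n}+\frac1{4N^2}+\frac{3333+99\lambda}{n^2}.
\]
For $n=n^*=200$ this gives $0.580831$, $0.583306$ and $0.580814$ for $\widehat m$, $\widehat m^*$ and $\widehat m^p$. These agree with the approximated risks in Table 1 of \cite{Sheena19}.

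\section{Conclusion}
The argument is simpler than that of \cite{Sheena19} in three respects.
\begin{itemize}
\item One computation replaces three, because the second-stage contribution is affine in $\lambda$. The case $\lambda=1$ is itself the case $\lambda=0$ with the sample size and the count shifted by one. This shift produces the second-order cost of using the prior survey.
\item A single use of bounded convergence replaces the stochastic Taylor expansions, the inverse moments and the lemma on orders in probability. It also settles the remainder estimates omitted there.
\item No conditional moments have to be compared with unconditional ones. The discarding rule is removed once, by the bound on the loss.
\end{itemize}
The full-model expansion, which \cite{Sheena19} quotes, follows from the same lemma. The only asymptotic formula that we quote is Euler's expansion of the harmonic numbers.

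\section*{Appendix}
Fix $0<q\le1$, and let $B_n$ be the number of successes among the first $n$ of a sequence of independent trials with success probability $q$. Then $B_n\to\infty$ almost surely. From $k\binom{n+1}{k}=(n+1)\binom{n}{k-1}$ we get the size-bias identity
\begin{equation}\label{sb}
(n+1)\,q\,E[h(B_n)]=E\bigl[B_{n+1}\,h(B_{n+1}-1)\bigr]
\end{equation}
for every $n\ge0$ and every real function $h$ on $\{0,1,2,\ldots\}$. Here and below, functions are given the value $0$ at $-1$.

\begin{lemma}\label{lem:shift}
Let $f$ be a real function on $\{0,1,2,\ldots\}$ with $f(k)=a/k+b/k^2+o(k^{-2})$ as $k\to\infty$. Then
\begin{align}
E\Bigl[\frac{B_n}{n}f(B_n)\Bigr]&=\frac an+\frac{b}{qn^2}+o(n^{-2}),\label{first}\\
E\bigl[qf(B_n)\bigr]&=\frac an+\frac{b+(1-q)a}{qn^2}+o(n^{-2}).\label{second}
\end{align}
\end{lemma}

\begin{proof}
Take $h(k)=kf(k)-a$ in \eqref{sb}. The sequence $k\,h(k-1)$ converges to $b$ and is therefore bounded. By bounded convergence, the right side of \eqref{sb} tends to $b$. Thus
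\[
(n+1)\,q\,\bigl(E[B_nf(B_n)]-a\bigr)\to b,
\]
which is \eqref{first}.

Next take $h=f$ in \eqref{sb}, and apply \eqref{first} at sample size $n+1$ to the function $f(k-1)=a/k+(a+b)/k^2+o(k^{-2})$:
\[
E[qf(B_n)]=E\Bigl[\frac{B_{n+1}}{n+1}f(B_{n+1}-1)\Bigr]
=\frac a{n+1}+\frac{a+b}{q(n+1)^2}+o(n^{-2}).
\]
Since $a/(n+1)=a/n-a/n^2+O(n^{-3})$, this is \eqref{second}.
\end{proof}

The next lemma is (42) of \cite{Sheena15}. As a formula for the bias of the empirical entropy, it goes back to Harris \cite{Harris}. We derive it from Lemma \ref{lem:shift} to keep the paper self-contained. Replacing logarithms of counts by harmonic numbers is an idea from entropy estimation (Grassberger \cite{Grassberger}), and identity \eqref{harm} below is known there; see (29) of Sch\"urmann \cite{Schuermann} and Proposition II.2 of Mesner \cite{Mesner}.

\begin{lemma}\label{lem:full}
Let $\widehat v$ be the vector of relative frequencies of a multinomial sample of size $n$ from $v=(v_1,\ldots,v_d)$, where all $v_l>0$. Then
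\[
E\bigl[D[\widehat v:v]\bigr]=\frac{d-1}{2n}+\frac1{12n^2}\Bigl(\sum_{l=1}^d v_l^{-1}-1\Bigr)+o(n^{-2}).
\]
\end{lemma}

\begin{proof}
Let $H_k\triangleq\sum_{j=1}^k1/j=\int_0^1\{1-(1-t)^k\}\,dt/t$. Since $E[(1-t)^{B_n}]=(1-qt)^n$, the substitution $u=qt$ gives
\begin{equation}\label{harm}
E[H_{B_n}]=\int_0^q\frac{1-(1-u)^n}{u}\,du
=H_n+\log q+\int_q^1\frac{(1-u)^n}{u}\,du.
\end{equation}
The last integral is exponentially small in $n$. Put $g(0)=0$ and, for $k\ge1$,
\[
g(k)\triangleq\log k+\gamma-H_{k-1}=\frac1{2k}+\frac1{12k^2}+O(k^{-4}),
\]
where $\gamma$ is Euler's constant and the second equality is Euler's expansion \cite[6.3.2 and 6.3.18]{AS}. When $B_n\ge1$,
\[
\log\frac{B_n}{nq}=g(B_n)-g(n)+\bigl(H_{B_n-1}-H_{n-1}-\log q\bigr).
\]
Multiply by $B_n/n$ and take expectations. By \eqref{sb}, the bracket contributes $q\,(E[H_{B_{n-1}}]-H_{n-1}-\log q)$, which is $o(n^{-2})$ by \eqref{harm}. Applying \eqref{first} to $g$, we obtain
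\begin{align*}
E\Bigl[\frac{B_n}n\log\frac{B_n}{nq}\Bigr]
&=\frac1{2n}+\frac1{12qn^2}-q\,g(n)+o(n^{-2})\\
&=\frac{1-q}{2n}+\frac{q^{-1}-q}{12n^2}+o(n^{-2}).
\end{align*}
Summing over $q=v_1,\ldots,v_d$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} M. Abramowitz and I. A. Stegun (eds.). \textit{Handbook of Mathematical Functions}. Dover, New York, 1965.
\bibitem{AGK} R. Arratia, L. Goldstein and F. Kochman. Size bias for one and all. arXiv:1308.2729.
\bibitem{CS} M. T. Chao and W. E. Strawderman. Negative moments of positive random variables. \textit{J. Amer. Statist. Assoc.}, 67:429--431, 1972.
\bibitem{Cochran} W. G. Cochran. The combination of estimates from different experiments. \textit{Biometrics}, 10:101--129, 1954.
\bibitem{Grassberger} P. Grassberger. Finite sample corrections to entropy and dimension estimates. \textit{Phys. Lett. A}, 128:369--373, 1988.
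\bibitem{Hamura} Y. Hamura. Bayesian estimation of multinomial cell probabilities incorporating information from aggregated observations. arXiv:2205.03851.
\bibitem{Harris} B. Harris. The statistical estimation of entropy in the non-parametric case. \textit{Colloq. Math. Soc. J\'anos Bolyai}, 16:323--355, 1975.
\bibitem{Mesner} O. C. Mesner. The harmonic entropy estimator: minimax optimality and semiparametric efficiency for infinite alphabets. arXiv:2505.20153.
\bibitem{Rempala} G. A. Rempa{\l}a. Asymptotic factorial powers expansions for binomial and negative binomial reciprocals. \textit{Proc. Amer. Math. Soc.}, 132:261--272, 2004.
\bibitem{Schuermann} T. Sch\"urmann. Bias analysis in entropy estimation. arXiv:cond-mat/0403192.
\bibitem{Sheena15} Y. Sheena. Asymptotic expansion of the risk of maximum likelihood estimator with respect to $\alpha$-divergence as a measure of the difficulty of specifying a parametric model -- with detailed proof. arXiv:1510.08226.
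\bibitem{Sheena19} Y. Sheena. Asymptotic efficiency of M.L.E. using prior survey in multinomial distributions. arXiv:1904.06826.
\bibitem{Sheena20} Y. Sheena. Efficiency of maximum likelihood estimation for a multinomial distribution with known probability sums. arXiv:1906.05461, version of August 2020.
\bibitem{Stephan} F. F. Stephan. The expected value and variance of the reciprocal and other negative powers of a positive Bernoullian variate. \textit{Ann. Math. Statist.}, 16:50--61, 1945.
\end{thebibliography}

\end{document}
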